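# THE ROUND COMPLEXITY OF UTILITY-DRIVEN ASYNCHRONY IN FEDERATED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In utility-driven federated learning (FL), a client contacts the server when it is available and the posted model exceeds its baseline loss by more than $\varepsilon$. We determine how many communication rounds this takes. Consider $K$ clients with convex $L$-smooth losses whose baselines can all be met within distance $D$ of the initial model, and put $\Lambda=LD^2/\varepsilon$. In high dimension, the optimal number of rounds is

$$\min\{\Lambda,\sqrt{2^K\Lambda}\}+K\ln\Lambda,$$

up to constants when $K\ge\log_2\Lambda$, and up to a factor $O(K)$ otherwise. Arbitrary availability alone, or the utility trigger alone, permits $O(K\sqrt\Lambda)$ rounds. Together they make the cost grow exponentially in $K$, until about $\log_2\Lambda$ clients rule out acceleration altogether. The lower bound covers randomized protocols with unlimited computation, long messages and advance knowledge of the availability schedule. The upper bounds are deterministic and assume no limit on absences, gradient norms or gradient dissimilarity.

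## 1 INTRODUCTION

Federated learning trains one model from data held by many clients, usually on a timetable set by a server (McMahan et al., 2017). The server cannot see when a client's data have shifted. Anonymous (2027) therefore propose *utility-driven* FL, in which a client rejoins training when its own loss has deteriorated. They distinguish this *endogenous* asynchrony from *exogenous* asynchrony, such as slow or absent devices. They then seek one method that handles both without knowing their form.

However, the cost of giving clients this control is unknown. Their method combines update pools with server momentum, and its convergence rate requires the maximum staleness to be below a quantity that shrinks with the training horizon. *Two questions remain. Can a server satisfy all clients when it has no control over which dissatisfied client speaks next? Can it do so as cheaply as a server that has this control?*

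For smooth convex losses with attainable baselines, the first answer is yes and the second is no. The obstacle is that silence is ambiguous: a silent client may be satisfied or merely absent. The environment can exploit this by presenting exponentially many coalitions of clients in turn, each with a new optimization problem.

**Contributions:**

- We prove a lower bound of order $\min\{\Lambda,\sqrt{2^K\Lambda}\}$. It holds under a known periodic schedule, even if all losses have a common minimizer.
- We give an accelerated protocol with $O(K\sqrt{2^K\Lambda})$ rounds when $2^K\le\Lambda$. The base $\sqrt2$ of the exponential is therefore exact.
- We give a barrier protocol with $O(\Lambda+K\ln\Lambda)$ rounds and show that both terms are necessary for $K\ge\log_2\Lambda$. It extends to unbounded message delays, drift and churn.

## 2 RELATED WORK

We group earlier results by the kind of asynchrony they treat, and then describe the tools we use.

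**Exogenous asynchrony.** Buffering (Nguyen et al., 2022), cached updates (Gu et al., 2021) and delay-adaptive steps (Mishchenko et al., 2022) handle slow or unavailable clients. Yang et al. (2022) let clients choose when to participate. Dahan et al. (2026) allow delays to depend on the sampled data. These analyses do not count the communication caused by a loss trigger.

**Endogenous asynchrony.** Lazy aggregation (Chen et al., 2018) skips uploads whose content has changed little. It relies on silence certifying that the change is small, which fails when clients can be absent. Dorn et al. (2026) study how much past data to use under client-specific drift. Our trigger comes from Anonymous (2027), whose analysis concerns nonconvex losses.

**Cutting planes.** When all baselines equal the clients' minimum losses, the classical relaxation step (Agmon, 1954; Polyak, 1969) gives $O(\Lambda)$ rounds. The familiar matching example, made of orthogonal halfspaces, uses $\Omega(\Lambda)$ clients.

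The closest general results concern piecewise smooth functions. Zhang & Sra (2025) obtain $O(K^2\Lambda)$ queries for $K$ pieces. Their pigeonhole argument also applies in our model, and gives $O(K\Lambda)$ if projections use a fixed centre. Lin & Zhang (2026) obtain an accelerated rate that is linear in $K$. Their oracle corresponds to hearing from the *most* dissatisfied client. Our lower bound rules out such a rate when an arbitrary dissatisfied client answers.

Our accelerated step is that of Lan (2015). Our barrier is a relative of analytic-centre methods (Nesterov, 1995; Goffin et al., 1996), with one term per client instead of one per cut.

**Lower bounds.** Splitting Nesterov's chain between machines is a device of Arjevani & Shamir (2015) and Woodworth & Srebro (2016). We hide its directions using the pointer-chasing argument of Nisan & Wigderson (1993). The new ingredient is a binomial tree of chains that the availability schedule unlocks one at a time.

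In summary, these results leave open the cost of combining the two kinds of asynchrony.

## 3 UTILITY-DRIVEN FL

**Notations:** Let $\Theta\subset\mathbb R^d$ be the closed Euclidean ball of radius $D$ about the initial model $0$. Client $i\in[K]$ has a loss $f_i:\mathbb R^d\to\mathbb R$ and a baseline $u_i$. Write $h_i=f_i-u_i$ and $\Lambda=LD^2/\varepsilon\ge1$.

**Assumption 1.** Each $f_i$ is convex and has an $L$-Lipschitz gradient.

**Assumption 2.** Some $\theta^\star\in\Theta$ satisfies $h_i(\theta^\star)\le0$ for all $i$.

The clients' minimizers may differ, and their gradients at $\theta^\star$ may be arbitrarily large. Some attainability assumption is needed, since otherwise every model can leave a client dissatisfied.

**Utility-driven participation.** Client $i$ is *dissatisfied* with $\theta$ if $h_i(\theta)>\varepsilon$. This formalizes the trigger of Anonymous (2027): $u_i$ is the client's loss before its data shifted, and we hold it fixed during recovery.

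At each tick $t=0,1,\dots$, the following happens.

1. The server posts a model $\theta_t\in\mathbb R^d$, together with any instructions.
2. The environment chooses a set $\mathcal V_t\subseteq[K]$ of available clients, possibly adaptively.
3. The available, dissatisfied clients *participate*: they simultaneously upload one message each.

A tick with at least one participant is a *round*. The cost of a protocol is its total number of rounds over infinite time. The server can neither summon a satisfied client nor silence a dissatisfied one.

Our algorithms change the model only after a round. A finite cost therefore means that they reach a final model, which satisfies every client that is available infinitely often.

**Cuts.** Let $\ell_{i,w}(\theta)=h_i(w)+\langle\nabla h_i(w),\theta-w\rangle$. A *cut* of client $i$ at $w\in\Theta$ is any affine function $c$ such that

$$\ell_{i,w}-\varepsilon/4\le c\le\ell_{i,w}\quad\text{on }\Theta.\tag{1}$$

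Every cut satisfies $c(\theta^\star)\le0$. The tolerance allows rounding, so a cut takes $O(d\log(2+d\max_\Theta|\ell_{i,w}|/\varepsilon))$ bits.

## 4 TWO ALGORITHMS

Both algorithms keep a pool of cuts at the server.

For the first, put $H=2LD^2$. Let $\psi_i$ be the maximum of the constant $-H$ and all pooled cuts of client $i$. Define

$$\Phi(\theta)=\frac{72L}{\varepsilon}\|\theta\|^2+\sum_i\phi_i(\theta),\qquad \phi_i(\theta)=\ln\frac{\varepsilon/2+H}{\varepsilon/2-\psi_i(\theta)},\tag{2}$$

with $\phi_i=+\infty$ where $\psi_i\ge\varepsilon/2$. A client that has never spoken contributes zero, so the server need not know $K$.

**Algorithm 1: Barrier protocol**

```
Start with an empty pool.
repeat
    Post the minimizer of Φ over Θ and wait for a round.
    Each participant uploads one cut at the posted model.
    Add these cuts to the pool.
```

The second algorithm keeps a momentum sequence for each coalition it encounters. All sequences share one point,

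$$z=\arg\min\{\|\theta\|:\theta\in\Theta,\ c(\theta)\le0\text{ for every pooled cut }c\}.\tag{3}$$

A coalition $S\subseteq[K]$ has a counter $n_S$, initially zero, and a model $x_S$. While $n_S=0$, we read $x_S$ as the current $z$. Put

$$a_S=\frac2{n_S+2},\qquad y_S=(1-a_S)x_S+a_Sz.$$

**Algorithm 2: Coalition protocol**

```
Start with an empty pool.
repeat (one pass)
    S ← ∅
    loop
        Post x_S and wait for a round. Let A be its participants.
        Each i in A uploads cuts at z and at every y_R
            with i in R and n_R ≥ 1.
        If A ⊆ S, exit the loop. Otherwise S ← S ∪ A.
    Pool the cuts at y_S of all members of S.
    Let z' be the new point (3).
    x_S ← (1 − a_S) x_S + a_S z';   n_S ← n_S + 1;   z ← z'
```

The points $y_R$ do not change during a pass. The server therefore holds all the cuts it needs when the pass ends.

### 4.1 Analysis

We first state the overall result and then its components. All proofs are in the appendix.

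**Theorem 1 (Round complexity).** *Let $K\ge2$ and $\Lambda\ge18000$, and define*

$$\mathcal R=\min\{\Lambda,\sqrt{2^K\Lambda}\}+K\ln\Lambda.$$

*There are absolute constants $c_0,C>0$ for which the following hold under Assumptions 1 and 2.*

*(a) In every dimension and under every schedule, Algorithm 1 uses at most $C\mathcal R$ rounds if $K\ge\log_2\Lambda$. Algorithm 2 uses at most $CK\mathcal R$ rounds if $K<\log_2\Lambda$.*

*(b) Let $B\ge1$ and $d\ge C(K+\Lambda^3\ln(K\Lambda B))$. Every randomized protocol with uploads of at most $B$ bits uses at least $c_0\mathcal R$ rounds in expectation on some instance. This holds under a fixed schedule known to the protocol.*

Some limit on message length is necessary in (b), since otherwise a client could upload its entire loss function. The limit here is exponential in $d/\Lambda^3$. On the hard instances, the uploads in (a) have $\mathrm{poly}(d,K,\Lambda)$ bits, so the two parts apply in a common model with $d=\mathrm{poly}(K,\Lambda)$.

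**Upper bounds.** Write $\Gamma=1+2\ln(1+4\Lambda)$.

**Theorem 2.** *Algorithm 1 uses at most $144\Lambda+K\Gamma$ rounds.*

A returning client raises $\min\Phi$ by a constant. Either the model has to move appreciably, or the new cut removes a constant fraction of that client's slack. This is why $K$ and $\Lambda$ add rather than multiply.

**Theorem 3.** *Algorithm 2 uses at most $(K+1)(1+M+2\sqrt{M\Lambda})$ rounds, where $M<2^K$ is the number of distinct coalitions that end a pass.*

The coalitions draw on one budget for the movement of $z$. This gives the factor $\sqrt M$ in place of $M$.

**Lower bounds.**

**Theorem 4.** *Under the conditions of Theorem 1(b), the following hold for every protocol.*

*(a) On some instance with nonnegative losses and zero baselines, with probability at least $9/10$ it uses at least*

$$\tfrac14\min\{\Lambda',\sqrt{2^K\Lambda'}\}$$

*rounds, where $\Lambda'=\Lambda/18000$.*

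*(b) On some instance, its expected number of rounds is at least*

$$\tfrac13\lfloor K/3\rfloor\cdot\min\{\lfloor K/3\rfloor,\lfloor\log_3\Lambda\rfloor-5\}.$$

The schedule in (a) is a binary counter. Two clients are always available. The other clients in the construction switch on and off with periods that double from one client to the next.

**Effect of each kind of asynchrony.** The exponential cost needs both kinds.

**Proposition 1.** *(a) Suppose clients upload only on request, at arbitrary times. Then $K\lceil2\sqrt\Lambda\rceil$ uploads suffice to find a model that satisfies everyone.*

*(b) Suppose participation is utility-driven and all clients are always available. Then $(K+1)(1+2\sqrt\Lambda)$ rounds suffice.*

**Effect of staleness, drift and churn.**

**Corollary 1.** *(a) Suppose uploads suffer arbitrary delays. Each client has at most one upload in transit, and at most $Q$ are in transit overall. Then Algorithm 1 receives at most $Q(144\Lambda+K\Gamma)$ uploads.*

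*(b) Suppose instead that clients join, leave or change $(f_i,u_i)$, with at most $K$ present at once and $N$ arrivals or changes in total. Replace Assumption 2 by the following: time splits into $I$ intervals, and in each interval one point of $\Theta$ meets all baselines that occur. Then a restarted Algorithm 1, which knows neither $N$ nor the intervals, uses at most $I(1+144\Lambda+K\Gamma)+N\Gamma$ rounds.*

## 5 DISCUSSION

**Table 1:** Communication needed to satisfy all clients.

| Asynchrony | General bound | At $K=\lceil\log_2\Lambda\rceil$ |
|---|---|---|
| Exogenous only | $O(K\sqrt\Lambda)$ uploads | $O(\sqrt\Lambda\ln\Lambda)$ |
| Endogenous only | $O(K\sqrt\Lambda)$ rounds | $O(\sqrt\Lambda\ln\Lambda)$ |
| Both | $\mathcal R$ rounds, as in Theorem 1 | $\Theta(\Lambda)$ |

**What momentum can achieve.** For a fixed number of clients, the accelerated rate $\sqrt\Lambda$ survives both kinds of asynchrony. With logarithmically many clients, no server momentum, buffering rule or client-side correction improves the worst-case order $\Lambda$. Knowing the schedule does not help either. For $K\ge\log_2\Lambda$, Algorithm 1 matches the worst-case performance of protocols that are given the schedule in advance.

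**Limitations.** The results concern convex losses that clients can evaluate exactly. They count communication, not computation or elapsed time. For $K<\log_2\Lambda$, a factor $O(K)$ separates the bounds, and Algorithm 2 may upload $2^{K-1}+1$ cuts at once. Remark 1 in the appendix uses one cut per upload at a cost of $O(K2^K\sqrt\Lambda)$ rounds. We do not determine the best exponential base under that restriction.

## 6 CONCLUSION

We determined the round complexity of utility-driven FL for smooth convex losses, up to constants for $K\ge\log_2\Lambda$ and within one logarithmic factor otherwise. Clients can control communication without preventing convergence, whatever their availability. The cost of acceleration then grows as $2^{K/2}$ until it reaches the unaccelerated rate.

## REFERENCES

S. Agmon. The relaxation method for linear inequalities. *Canadian Journal of Mathematics*, 1954.

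Anonymous. Decoupling federated learning to address utility-driven asynchrony. Submission to ICLR, 2027.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

T. Chen, G. Giannakis, T. Sun, and W. Yin. LAG: Lazily aggregated gradient for communication-efficient distributed learning. *NeurIPS*, 2018.

T. Dahan, R. Reshef, S. Goldstein, and K. Y. Levy. Bringing order to asynchronous SGD: Towards optimality under data-dependent delays with momentum. arXiv:2605.02043, 2026.

Y. Dorn, D. Vishovan, K. Novoselov, I. Kuruzov, D. Dvinskikh, and A. Gasnikov. Beyond aggregate drift: Optimal client-specific windows in federated learning. arXiv:2610.15543, 2026.

J.-L. Goffin, Z.-Q. Luo, and Y. Ye. Complexity analysis of an interior cutting plane method for convex feasibility problems. *SIAM Journal on Optimization*, 1996.

X. Gu, K. Huang, J. Zhang, and L. Huang. Fast federated learning in the presence of arbitrary device unavailability. *NeurIPS*, 2021.

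G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. *Mathematical Programming*, 2015.

Z. Lin and Z. Zhang. Accelerated prox-level methods for unknown piecewise-smooth optimization I: Convex optimization. arXiv:2601.14680, 2026.

H. B. McMahan, E. Moore, D. Ramage, S. Hampson, and B. Agüera y Arcas. Communication-efficient learning of deep networks from decentralized data. *AISTATS*, 2017.

K. Mishchenko, F. Bach, M. Even, and B. Woodworth. Asynchronous SGD beats minibatch SGD under arbitrary delays. *NeurIPS*, 2022.

Y. Nesterov. Complexity estimates of some cutting plane methods based on the analytic barrier. *Mathematical Programming*, 1995.

Y. Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

J. Nguyen, K. Malik, H. Zhan, A. Yousefpour, M. Rabbat, M. Malek, and D. Huba. Federated learning with buffered asynchronous aggregation. *AISTATS*, 2022.

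N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM Journal on Computing*, 1993.

B. T. Polyak. Minimization of unsmooth functionals. *USSR Computational Mathematics and Mathematical Physics*, 1969.

B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

H. Yang, X. Zhang, P. Khanduri, and J. Liu. Anarchic federated learning. *ICML*, 2022.

Z. Zhang and S. Sra. Linearly convergent algorithms for nonsmooth problems with unknown smooth regions. arXiv:2507.19465, 2025.

# APPENDIX

## A MATHEMATICAL ANALYSIS

### A.1 Convergence of the barrier protocol

We use the following standard inequality for a convex $L$-smooth function on $\mathbb R^d$ (Nesterov, 2004, Theorem 2.1.5):

$$\|\nabla h_i(\theta)-\nabla h_i(w)\|^2\le2L\,[h_i(\theta)-\ell_{i,w}(\theta)].\tag{A1}$$

The function $\Phi$ is nonnegative, strongly convex and lower semicontinuous. Adding cuts can only increase it. Since $\psi_i(\theta^\star)\le0$, it has a unique minimizer on $\Theta$, and

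$$0\le\min_\Theta\Phi\le U:=72\Lambda+K\ln(1+4\Lambda).\tag{A2}$$

**Lemma 1.** *Let $\theta$ minimize $\Phi$. Suppose client $i$ is dissatisfied with $\theta$ and already has a cut in the pool. Let $\Phi'$ correspond to any larger pool that contains a cut of $i$ at $\theta$. Then $\min\Phi'\ge\min\Phi+1/2$.*

*Proof.* Let $c'$ be the new cut and $g'$ its slope. Put

$$\sigma=\varepsilon/2-\psi_i(\theta)>0,\qquad\beta=c'(\theta)-\psi_i(\theta).$$

Since $c'(\theta)>3\varepsilon/4$, we have $\beta>\sigma+\varepsilon/4$.

*Step 1: compare slopes.* By smoothness, every old cut $c$ of $i$ satisfies

$$c(\theta)\ge h_i(\theta)-2LD^2-\varepsilon/4>-H.$$

Hence every piece of $\psi_i$ that is active at $\theta$ is a cut. Consider an active cut taken at $w$. By (1),

$$h_i(\theta)-\ell_{i,w}(\theta)\le\beta+\varepsilon/4\le2\beta.$$

So (A1) gives $\|\nabla h_i(\theta)-\nabla h_i(w)\|\le2\sqrt{L\beta}$.

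Also by (1), the slope of a cut is within $\varepsilon/(8D)$ of the corresponding gradient. Since $\beta>\varepsilon/4$ and $\Lambda\ge1$, we have $\varepsilon/(4D)\le\sqrt{L\beta}$. Taking convex combinations of active slopes yields

$$\|g'-g\|\le3\sqrt{L\beta}\qquad\text{for all }g\in\partial\psi_i(\theta).\tag{A3}$$

*Step 2: use optimality.* Let $\theta'$ minimize $\Phi'$ and put $\Delta=\theta'-\theta$. Each $\phi_j$ is finite and continuous near $\theta$. Optimality of $\theta$ therefore gives $v_j\in\partial\phi_j(\theta)$ with

$$\Big\langle\frac{144L}{\varepsilon}\theta+\sum_jv_j,\ \Delta\Big\rangle\ge0.$$

Consequently,

$$\Phi'(\theta')-\Phi(\theta)\ge\frac{72L}{\varepsilon}\|\Delta\|^2+\sum_jb_j,\qquad b_j=\phi'_j(\theta')-\phi_j(\theta)-\langle v_j,\Delta\rangle.\tag{A4}$$

Each $b_j$ is nonnegative, because $\phi'_j\ge\phi_j$ and $\phi_j$ is convex.

*Step 3: bound the gain.* If $\|\Delta\|^2>\beta/(36L)$, the first term in (A4) exceeds $1/2$. Assume therefore that $\|\Delta\|^2\le\beta/(36L)$.

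By the chain rule, $v_i=g/\sigma$ for some $g\in\partial\psi_i(\theta)$. Put $\sigma'=\varepsilon/2-\psi_i'(\theta')>0$. Since $\psi_i'\ge c'$,

$$\sigma'\le\sigma-\beta-\langle g',\Delta\rangle.$$

Together with (A3), this gives

$$b_i=-\ln\frac{\sigma'}\sigma-\frac{\langle g,\Delta\rangle}\sigma\ \ge\ \Big(\frac{\sigma'}\sigma-1-\ln\frac{\sigma'}\sigma\Big)+\frac{\beta-3\sqrt{L\beta}\,\|\Delta\|}\sigma\ \ge\ \frac\beta{2\sigma}\ >\ \frac12.\qquad\square$$

**Proof of Theorem 2.** At most $K$ rounds contain a first-time participant. By Lemma 1, every other round raises $\min\Phi$ by at least $1/2$. By (A2), the total is at most $K+2U=144\Lambda+K\Gamma$. $\square$

**Proof of Corollary 1.** (a) Process arrivals one at a time. Consider an upload that is not its sender's first. Its *window* consists of the arrivals after the sender read the model, up to and including its own arrival.

The sender's previous cut was in the pool when it read the model. Lemma 1 thus shows that $\min\Phi$ rises by at least $1/2$ over the window. Each arrival lies in at most $Q$ windows. The number of received uploads is therefore at most $K+2QU\le Q(144\Lambda+K\Gamma)$.

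(b) A client takes a new identity whenever its loss or baseline changes. The server empties the pool whenever no point of $\Theta$ makes all pooled cuts nonpositive. These resets divide time into epochs. An epoch that ends in a reset must contain rounds from two of the $I$ intervals, so there are at most $I$ epochs.

Before a reset, some point makes all pooled cuts nonpositive. This point can replace $\theta^\star$ in (A2). An epoch with $N'$ arrivals or changes involves at most $K+N'$ identities. It therefore has at most $1+144\Lambda+(K+N')\Gamma$ rounds, including the round that causes the reset. Summing over epochs proves the claim. $\square$

### A.2 Convergence of the coalition protocol

Write $\bar h_i=h_i-\varepsilon/4$. A dissatisfied client has $\bar h_i>3\varepsilon/4$. The next lemma is the accelerated level step of Lan (2015), with rounded cuts.

**Lemma 2.** *Let $z$ be given by (3). Let $x\in\Theta$, $n\ge0$, $a=2/(n+2)$ and $y=(1-a)x+az$. Enlarge the pool, let $z'$ be the new point (3), and put $x'=(1-a)x+az'$. Then*

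$$\|z'-z\|^2\le\|z'\|^2-\|z\|^2.\tag{A5}$$

*Moreover, every client $i$ with a cut at $y$ in the enlarged pool satisfies*

$$(n+1)(n+2)\,\bar h_i(x')\le n(n+1)\,\bar h_i(x)+2L\|z'-z\|^2.\tag{A6}$$

*Proof.* The point $z'$ lies in the convex set whose minimum-norm point is $z$. So $\langle z,z'-z\rangle\ge0$, which gives (A5).

We have $\ell_{i,y}(x)\le h_i(x)$ by convexity and $\ell_{i,y}(z')\le\varepsilon/4$ by (1). Since $x'-y=a(z'-z)$, smoothness gives

$$\bar h_i(x')\le(1-a)\bar h_i(x)+\tfrac12La^2\|z'-z\|^2.$$

Multiplying by $(n+1)(n+2)$ proves (A6). $\square$

**Proof of Theorem 3.** Consider any finite part of the execution. Let $P_S$ be the number of completed passes that end with coalition $S$. Let $E_S$ be the sum of $\|z'-z\|^2$ over those passes. By (A5), $\sum_SE_S\le D^2$.

Only those passes change $x_S$ once it has been stored. Iterating (A6) shows that, at all times,

$$n_S(n_S+1)\,\bar h_i(x_S)\le2LE_S\qquad(i\in S).$$

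In the last pass that ends with $S$, we have $n_S=P_S-1$, and a member of $S$ is dissatisfied with $x_S$. Hence $\frac34\varepsilon(P_S-1)^2\le2LE_S$.

Summing over the $M$ coalitions with $P_S\ge1$ gives $\sum_S(P_S-1)^2\le8\Lambda/3$. By Cauchy–Schwarz,

$$\sum_SP_S\le M+2\sqrt{M\Lambda}.$$

Every round of a pass, except its last, enlarges $S$. So a pass has at most $K+1$ rounds. At most one pass is unfinished. $\square$

**Proof of Proposition 1.** (a) Apply Lemma 2 for $\lceil2\sqrt\Lambda\rceil$ steps, each time requesting a cut at $y$ from every client. By (A5) and (A6), the final point satisfies $\bar h_i\le2LD^2/(4\Lambda)=\varepsilon/2$ for all $i$.

(b) Keep one model $x$ and one counter $n$, both initially zero. In each pass, fix $y$ as in Lemma 2 and start with $S=\emptyset$ and $z'=z$. Post $x'=(1-a)x+az'$ and ask participants for cuts at $y$.

If some participants lie outside $S$, add them to $S$, pool their cuts, recompute $z'$ and post again. Otherwise end the pass, set $(x,z)=(x',z')$ and increment $n$.

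At the end of a pass, some client is dissatisfied with $x'$. Because everyone is available, all such clients belong to $S$. Thus $\max_i\bar h_i(x')$ exceeds $3\varepsilon/4$ and is attained in $S$. It follows that (A6) holds with $\max_i\bar h_i$ in place of $\bar h_i$.

After $n$ passes we obtain $\frac34\varepsilon\,n(n+1)\le2LD^2$, so $n\le2\sqrt\Lambda$. Each pass has at most $K+1$ rounds, and at most one is unfinished. $\square$

**Remark 1 (One cut per upload).** For each nonempty $S$, run a separate copy of the method in Proposition 1(a) on $S$, with one request pending at a time. Let $W$ be the set of clients on which no unfinished copy is waiting.

If $W$ is empty, post $0$. Otherwise the copy for $W$ has finished, since it would be waiting on a member of $W$ if it had not. Post its output, which satisfies all of $W$. In both cases every participant can answer a pending request. This takes at most $K2^K\lceil2\sqrt\Lambda\rceil$ rounds.

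### A.3 Tools for the lower bounds

Rescale parameters by $\sqrt{2\varepsilon/L}$ and losses by $2\varepsilon$. We may then assume

$$L=1,\qquad\varepsilon=\tfrac12,\qquad D^2=\Lambda/2.$$

For a nonempty closed convex set $\mathcal C$, the function $\frac12\operatorname{dist}^2(\cdot,\mathcal C)$ is convex and $1$-smooth.

**Codebooks.** Put $n=\lceil(K\Lambda B)^7\rceil$ and $\gamma=1/(2(D+1)^2)$. There are $n$ unit vectors in dimension $O(\gamma^{-2}\ln n)$ whose pairwise inner products have absolute value at most $\gamma$. This follows by applying Hoeffding's inequality and a union bound to normalized random sign vectors.

We place copies of this codebook in mutually orthogonal blocks. The copy in block $t$ is $e_{t,1},\dots,e_{t,n}$.

If $\|\theta\|\le D+1$, then

$$\#\{r:\langle\theta,e_{t,r}\rangle\ge1\}\le2(D+1)^2.\tag{A7}$$

Indeed, let $q\ge1$ be this count and sum the corresponding vectors. Cauchy–Schwarz gives $q^2\le(D+1)^2(q+\gamma q^2)$, which implies (A7).

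**The board.** We draw the instance at random and fix the protocol's coins. A bound valid for every choice of coins gives, by averaging, a fixed hard instance for the randomized protocol.

We strengthen the protocol by making all communication public. At each tick, every available client writes its upload or a blank on a board. It has at most $2^{B+1}$ possible symbols, and its symbol is a function of its input and the earlier board. The model $\theta_t$ is a function of the board $\Pi_t$ before tick $t$.

We use the usual *rectangle property*. Independent inputs remain independent conditional on any prefix of the board, and a player's conditional input law changes only when that player writes. This holds because each written symbol imposes a condition on only one input. Symbols written in the same tick can be revealed in any order.

**Lemma 3.** *Let $X_1,\dots,X_n$ be independent and uniform on a finite set. Let $\Sigma$ have entropy at most $\mathcal H$ nats. Let $\mathrm{tv}_r(\Sigma)$ be the total variation distance from uniform of the law of $X_r$ given $\Sigma$. Then*

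$$\frac1n\sum_r\mathbb E\,\mathrm{tv}_r(\Sigma)\le\sqrt{\frac{\mathcal H}{2n}}.$$

*Proof.* Independence gives $\sum_rI(X_r;\Sigma)\le I(X_1,\dots,X_n;\Sigma)\le\mathcal H$. Apply Pinsker's and Jensen's inequalities. $\square$

### A.4 The exponential lower bound: proof of Theorem 4(a)

Put

$$k=\min\{K-2,\lfloor\log_2\Lambda'\rfloor\},\qquad m=\big\lfloor\sqrt{\Lambda'/2^k}\big\rfloor\ge1,\qquad T=2^km.$$

Then

$$\Lambda\ge T\ge\tfrac12\sqrt{2^k\Lambda'}\ge\tfrac14\min\{\Lambda',\sqrt{2^K\Lambda'}\}.$$

We show that, with probability at least $9/10$, each of the first $T$ ticks is a round.

**Schedule.** We use $k$ *key* clients numbered $1,\dots,k$ and two *workers*, called odd and even. Any other clients have zero loss and are unavailable during these ticks.

Write $t=sm+j$ with $0\le s<2^k$ and $0\le j<m$. Both workers are always available. Key $i$ is available exactly when the $i$-th binary digit of $s$ is $1$, counting from the least significant digit.

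**Tree.** Let $\nu(s)$ be the position of the lowest $1$ in $s$, and set $\nu(0)=k+1$. Put $\alpha=15\sqrt m$. Each tick $t<T$ is also a node of a tree, with the following data.

| Node $t=sm+j$ | Parent $p(t)$ | Owner $o(t)$ | $\lambda_t$ | $A_t$ |
|---|---|---|---|---|
| $t=0$ | none | even | none | $2\alpha(4/3)^{k+1}$ |
| $j=0,\ s\ge1$ | $(s-2^{\nu(s)-1})m$ | key $\nu(s)$ | $7/8$ | $2\alpha(4/3)^{\nu(s)}$ |
| $j\ge1$ | $t-1$ | worker of the parity of $j$ | $1$ | $\alpha(2-j/m)$ |

The nodes with $j=0$ form a binomial tree, and a chain hangs from each of them. Two properties connect the tree to the schedule.

**(P1)** The owners of $t$ and of all its ancestors are available at tick $t$. Indeed, moving up the binomial tree clears the $1$-digits of $s$ one at a time.

**(P2)** For $t\ge1$, we have $o(t)\ne o(p(t))$, and $o(t)$ is unavailable at every tick strictly between $p(t)$ and $t$. The first claim follows from the table. The second is vacuous for $j\ge1$. For $j=0$, all the integers $s-2^{\nu(s)-1},\dots,s-1$ have digit $0$ in position $\nu(s)$.

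Define $\kappa_t=\lambda_tA_{p(t)}-A_t$ for $t\ge1$. At a key node, $A_{p(t)}\ge\frac43A_t$, so $\kappa_t\ge A_t/6\ge\alpha/3$. At a chain node, $\kappa_t\ge\alpha/m$. In both cases,

$$\kappa_t\ge5/\sqrt m.\tag{A8}$$

Exactly $2^{k-i}$ nonzero values of $s$ have $\nu(s)=i$. Hence

$$\begin{aligned}\sum_tA_t^2&\le4\alpha^2\Big[\sum_{i=1}^k2^{k-i}(16/9)^i+(16/9)^{k+1}+2^k(m-1)\Big]\\&\le4\alpha^22^k(m+9)\le9000\cdot2^km^2\le D^2.\end{aligned}\tag{A9}$$

**Losses.** Use one codebook block per node. The total dimension is $O(\Lambda^3\ln(K\Lambda B))$.

The even worker holds a uniform label $Z_0\in[n]$. For each $t\ge1$, client $o(t)$ holds a uniformly random function $\pi_t:[n]\to[n]$. All these choices are independent. Define $Z_t=\pi_t(Z_{p(t)})$, and abbreviate $e_t=e_{t,Z_t}$.

The root imposes the constraint $\langle\theta,e_0\rangle\ge A_0$. Each node $t\ge1$ imposes

$$\lambda_t\langle\theta,e_{p(t),r}\rangle-\langle\theta,e_{t,\pi_t(r)}\rangle\le\kappa_t\qquad\text{for all }r\in[n].\tag{A10}$$

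Let $\mathcal C_i$ be the set of points of $\Theta$ that obey the constraints of all nodes owned by $i$. Set

$$f_i=\tfrac12\operatorname{dist}^2(\cdot,\mathcal C_i),\qquad u_i=0.$$

Each loss depends only on its client's input. A client is satisfied exactly when the model is within distance $1$ of its set.

To check Assumption 2, take $\theta^\star=\sum_tA_te_t$. It lies in $\Theta$ by (A9) and obeys the root constraint. For $r=Z_{p(t)}$, (A10) holds with equality. For any other $r$, the left side is at most

$$\gamma(A_{p(t)}+A_t)\le2\gamma D\le1/D\le\kappa_t,$$

by (A8) and $D\ge\sqrt m$.

The next lemma shows that a tick can be silent only if the posted model already points along that tick's hidden direction.

**Lemma 4.** *If $\theta$ satisfies every client available at tick $t$, then $\|\theta\|\le D+1$ and $\langle\theta,e_t\rangle\ge1$.*

*Proof.* The norm bound holds because the workers' sets lie in $\Theta$.

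Define the deficits $w_v=A_v-\langle\theta,e_v\rangle$. The root constraint gives $w_0\le1$. For $v\ge1$,

$$w_v-\lambda_vw_{p(v)}=\langle\theta,\lambda_ve_{p(v)}-e_v\rangle-\kappa_v.\tag{A11}$$

As a function of $\theta$, the right side is nonpositive on $\mathcal C_{o(v)}$.

Write $t=sm+j$. By (P1), every owner on the path from the root to $t$ is satisfied. For a key node $v$ on this path, (A11) gives $w_v\le\frac78w_{p(v)}+\sqrt2$. By induction, $w_{sm}\le12$.

Now consider the chain from $sm$ to $t$. Each worker owns at most $\lceil j/2\rceil\le m/2$ of its links, and these links have disjoint endpoints. Their vectors $e_{p(v)}-e_v$ are therefore orthogonal, and their sum has norm at most $\sqrt m$.

Summing (A11) over one worker's links thus gives at most $\sqrt m$. Adding the two workers' sums and telescoping gives $w_t\le12+2\sqrt m\le14\sqrt m$. Since $A_t\ge15\sqrt m$, the claim follows. $\square$

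It remains to show that the server cannot guess this direction. We help the protocol further by letting $o(t)$ append $Z_t$ to the board at tick $t$. This preserves the rectangle property, because $o(t)$ can compute $Z_t$ from its input and the earlier board. The entire board has entropy at most

$$\mathcal H=T\big(K(B+1)+\ln n\big).$$

**Lemma 5.** *Let $\delta_t$ be the expected total variation distance from uniform of the law of $Z_t$ given $\Pi_t$. Then $\delta_t\le T\sqrt{\mathcal H/(2n)}$.*

*Proof.* We have $\delta_0=0$. Fix $t\ge1$, and put $p=p(t)$ and $i=o(t)$. Let $\Sigma$ consist of $\Pi_p$ and the symbol, if any, that $i$ writes at tick $p$.

By (P2), client $i$ writes nothing further before tick $t$. The law of $\pi_t$ given $\Pi_t$ is therefore its law given $\Sigma$. The label $Z_p$ appears in $\Pi_t$. With $X_r=\pi_t(r)$ in Lemma 3, it follows that

$$\delta_t=\mathbb E\,\mathrm{tv}_{Z_p}(\Sigma).$$

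Given $\Pi_p$, the label $Z_p$ depends only on the input of $o(p)\ne i$. Its law given $\Sigma$ thus equals its law given $\Pi_p$. Since $0\le\mathrm{tv}_r\le1$, replacing this law by the uniform law changes the expectation by at most $\delta_p$.

Lemma 3 now gives $\delta_t\le\delta_p+\sqrt{\mathcal H/(2n)}$. Induction along the path from the root completes the proof. $\square$

By Lemma 4 and (A7), tick $t$ can be silent only if $Z_t$ lies in a set of at most $2(D+1)^2$ labels determined by $\Pi_t$. By Lemma 5 and a union bound, the probability that any of the $T$ ticks is silent is at most

$$\frac{2T(D+1)^2}n+T^2\sqrt{\frac{\mathcal H}{2n}}\ \le\ \frac{4\Lambda^2}n+\sqrt{\frac5{K\Lambda B}}\ <\ \frac1{10}.$$

Here we used $T\le\Lambda$, $\mathcal H\le10K\Lambda^2B$ and $K\Lambda B\ge36000$. $\square$

### A.5 The cost per client: proof of Theorem 4(b)

Assume $K\ge3$, since otherwise the bound is zero. Put

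$$P=\lfloor K/3\rfloor,\qquad J=\min\{P,\lfloor\log_3\Lambda\rfloor-5\}.$$

We use $J$ *driver* clients and $P$ pairs of clients. Any others have zero loss and are unavailable. Each driver will force the server to learn one more bit from every pair.

**Losses.** For $1\le j\le J$, set

$$\omega_j=3^{J+2-j},\qquad\rho_j=\sqrt{2\omega_j},\qquad W=\sum_j\omega_j\le\Lambda/54,\qquad G=KW.$$

The model consists of $J$ codebook blocks $\theta^{(1)},\dots,\theta^{(J)}$ and $P$ scalars $y_1,\dots,y_P$.

Driver $j$ holds a uniform label $Z_j\in[n]$. Both members of pair $g$ hold uniform bits $\xi_{g,j}(r)$ for $j\in[J]$ and $r\in[n]$. All these choices are independent. For $b\in\{0,1\}$, define

$$q^b_{g,j}(\theta)=\tfrac12\operatorname{dist}^2\Big(\theta^{(j)},\ \{x:\langle x,e_{j,r}\rangle\le\rho_j\text{ whenever }\xi_{g,j}(r)=b\}\Big).$$

The excess losses of driver $j$ and of the two members of pair $g$ are

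$$h_j=G\big(2\rho_j-\langle\theta,e_{j,Z_j}\rangle\big),\qquad h_{g,1}=\sum_jq^1_{g,j}-Gy_g,\qquad h_{g,0}=\sum_jq^0_{g,j}+Gy_g-W.$$

They are convex and $1$-smooth, because the blocks are orthogonal.

Write $c_{g,j}=\xi_{g,j}(Z_j)$. Define $\theta^\star$ by

$$\theta^{(j)}=2\rho_je_{j,Z_j},\qquad Gy_g=\sum_jc_{g,j}\omega_j.$$

Since $\gamma\le1/2$, the value $q^b_{g,j}(\theta^\star)$ is $\omega_j$ if $b=c_{g,j}$ and zero otherwise. All excess losses therefore vanish at $\theta^\star$. Also $\|\theta^\star\|^2\le8W+1\le D^2$, so Assumption 2 holds.

**Schedule.** Index the ticks by $(j,g)\in[J]\times[P]$ in lexicographic order. At tick $(j,g)$, drivers $1,\dots,j$ and pair $g$ are available.

**Silence determines a bit.** Suppose $\theta$ satisfies all these clients. For $l\le j$, driver $l$ forces $\langle\theta,e_{l,Z_l}\rangle\ge2\rho_l-1/(2G)$. Hence, for $b=c_{g,l}$,

$$q^b_{g,l}(\theta)\ge\omega_l-\frac{\rho_l}{2G}.$$

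These errors sum to at most $1/2$, since $\sum_l\rho_l\le W\le G$.

Put $X=\sum_{l\le j}c_{g,l}\omega_l$. The conditions $h_{g,1}(\theta),h_{g,0}(\theta)\le1/2$ then give

$$X-1\ \le\ Gy_g\ \le\ X+\sum_{l>j}\omega_l+1\ \le\ X+\frac{\omega_j}2+1.$$

Distinct strings $(c_{g,1},\dots,c_{g,j})$ give distinct multiples $X$ of $\omega_j$. Since $\omega_j\ge9$, the corresponding intervals are disjoint. So there is a fixed function of the posted model that equals $c_{g,j}$ whenever tick $(j,g)$ is silent.

**The bit is hard to guess.** Treat each pair as one player. Let $\Sigma$ be the board before tick $(j,1)$. Driver $j$ has not yet written, so $Z_j$ is uniform and independent of $\Sigma$.

Pair $g$ writes nothing between $\Sigma$ and tick $(j,g)$. Given the board before that tick, its bits are independent of $Z_j$ and have the same law as given $\Sigma$.

The entropy of $\Sigma$ is at most $K^3(B+1)$. Apply Lemma 3 with $X_r=\xi_{g,j}(r)$. The posted model predicts $c_{g,j}$ with probability at most

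$$\frac12+\mathbb E\,\mathrm{tv}_{Z_j}(\Sigma)\le\frac12+\sqrt{\frac{K^3(B+1)}{2n}}\le\frac23.$$

Each of the $JP$ ticks is therefore a round with probability at least $1/3$. $\square$

### A.6 Proof of Theorem 1

If $K\ge\log_2\Lambda$, then $\mathcal R=\Lambda+K\ln\Lambda$. Theorem 2 gives the upper bound. The two parts of Theorem 4 give lower bounds $\Omega(\Lambda)$ and $\Omega(K\ln\Lambda)$, and the larger of these is $\Omega(\mathcal R)$.

If $K<\log_2\Lambda$, then $K\ln\Lambda=O(\sqrt\Lambda)$, so $\mathcal R$ has order $\sqrt{2^K\Lambda}$. Since $1+M\le2^K\le\sqrt{2^K\Lambda}$, Theorem 3 gives at most $3(K+1)\sqrt{2^K\Lambda}$ rounds. Theorem 4(a) gives the lower bound. $\square$
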